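\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\zn}{\mathbb Z_n}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\Htor}{H_{\mathrm{tor}}}
\newcommand{\Hsym}{H_{\mathrm{sym}}}
\newcommand{\Hsum}{H_{\mathrm{sum}}}

\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}

\title{On the number of homometric sets connected by spectral units with finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beltway problem asks for the $k$-point subsets of a cyclic group with a given distribution of intervals. We show that for every large $k$ it can have
$\exp\bigl(k^{(1+o(1))\log\log\log k/\log\log k}\bigr)$
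non-congruent solutions, improving the lower bound of Lemke, Skiena and Smith. We prove that this is the true maximum over all cyclic groups when the solutions are required to be connected by spectral units with finite order, and also when they are required to be centrosymmetric. For families generated by independent switches, with units of any order, we prove an upper bound of the same shape with a larger constant in the exponent. Whether such a bound holds without restriction is left open.
\end{abstract}

\section{Introduction}

Write $\zeta_N=e^{2i\pi/N}$. A vector $a=(a_0,\dots,a_{n-1})$ indexed by the cyclic group $\zn$ has Fourier coefficients
$$\F_a(t)=\sum_{j\in\zn}a_j\zeta_n^{jt},\qquad t\in\Z,$$
and {\em weight} $\sum|a_j|$. The Fourier transform turns the convolution product $\star$ into the pointwise product. We identify a subset of $\zn$ with its characteristic function, so that its weight is its cardinality.

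Vectors $a,b$ are {\em homometric} when $|\F_a|=|\F_b|$. For subsets $A,B$ this says that each interval occurs equally often in $A$ and in $B$. It holds when they are {\em congruent}, i.e. $B=c\pm A$, but also in other cases, as crystallographers have long known \cite{Patterson}. A set is {\em symmetric} (or centrosymmetric) if $A=c-A$ for some $c$.

\begin{example}\label{penta}
In $\Z_{12}$, the symmetric sets $A=\{0,4,5,7,8\}$ and $B=\{0,1,4,8,11\}$ are homometric and not congruent. We have $B=u\star A$, where
$$u=\tfrac13(1,0,-1,0,1,0,2,0,1,0,-1,0),\qquad u\star u=(1,0,\dots,0).$$
\end{example}

Recovering a set from its intervals is the {\em beltway problem}, and our question is how many solutions it can have. Let $H(k)$ be the largest number of pairwise non-congruent, mutually homometric $k$-subsets of $\zn$, the maximum being taken over all $n$.\footnote{Arbitrary points on a circle give the same number. Finitely many of them generate a group $\Z_m\times\Z^d$, which has a homomorphism to a finite cyclic group that is injective on any prescribed finite set.}
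Homometric sets are classified for $k\le4$ \cite{Rosenblatt} and for $k=5$ \cite{EJ}. For large $k$ we write
$$L_1=\log k,\qquad L_2=\log L_1,\qquad L_3=\log L_2,\qquad L_4=\log L_3.$$
Lemke, Skiena and Smith \cite{LSS} proved that $H(k)\le k^{O(k)}$, and that for infinitely many $k$
\begin{equation}\label{lss}
H(k)\ge\exp\bigl(2^{(1+o(1))L_1/L_2}\bigr).
\end{equation}
We know of no later improvement of this lower bound.

A {\em spectral unit} is a vector $u$ whose Fourier coefficients $\xi_t=\F_u(t)$ all have modulus 1. These are the eigenvalues of convolution by $u$. Rosenblatt \cite{Rosenblatt} showed that two rational vectors are homometric iff $b=u\star a$ for a rational spectral unit $u$. Amiot \cite{Amiot}, with the beltway problem in view, described the rational spectral units with finite order. Their eigenvalues are roots of unity satisfying
\begin{equation}\label{amiot}
\xi_{xt}=\xi_t^{\,x}\qquad\text{for $x$ coprime with $2n$,}
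\end{equation}
so such a unit is determined by one eigenvalue for each divisor of $n$. However, these units need not send sets to sets, and their number is unbounded as $n$ varies. In this paper we find out how many solutions of the beltway problem they can account for.

\begin{Def}
Two rational vectors $a,b$ are {\em torsion-homometric} if $b=u\star a$ for a rational spectral unit $u$ with finite order.
\end{Def}

For $x$ coprime with $n$, let $\Phi_x$ be the automorphism $\zeta_n\mapsto\zeta_n^x$ of $\Q(\zeta_n)$. For rational $a$ it sends $\F_a(t)$ to $\F_a(xt)$.

\begin{Prop}\label{equiv}
For $a,b\in\Q^n$ the following are equivalent:
\begin{enumerate}
\item $a$ and $b$ are torsion-homometric;
\item $a^{\star m}=b^{\star m}$ for some $m\ge1$;
\item for every $t$, $\F_b(t)$ is the product of $\F_a(t)$ by a root of unity.
\end{enumerate}
These conditions hold for any two homometric symmetric sets.
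\end{Prop}

\begin{proof}
Clearly $1\Rightarrow2\Rightarrow3$. Assuming 3, put $\xi_t=\F_b(t)/\F_a(t)$ if $\F_a(t)\ne0$, and $\xi_t=1$ otherwise. Then $\Phi_x(\xi_t)=\xi_{xt}$. Hence $u_j=\frac1n\sum_{t\in\zn}\xi_t\zeta_n^{-jt}$ is fixed by every $\Phi_x$ and is rational, which gives 1. Finally, if $A=c-A$ then $\F_A(t)^2=\zeta_n^{ct}|\F_A(t)|^2$, so $\F_A^{2n}=|\F_A|^{2n}$.
\end{proof}

Define three further maxima in the same way as $H(k)$, each counting pairwise non-congruent $k$-subsets of one cyclic group:
\begin{itemize}
\item $\Htor(k)$, for mutually torsion-homometric sets;
\item $\Hsym(k)$, for mutually homometric symmetric sets (centrosymmetric crystals, or inversionally symmetric chords);
\item $\Hsum(k)$, for sets with the same distribution of sums $A\star A$.
\end{itemize}
By Prop.~\ref{equiv}, both $\Hsym(k)$ and $\Hsum(k)$ are at most $\Htor(k)$, which is at most $H(k)$.

We prove four theorems. In all of them $k$ is sufficiently large and the implied constants are absolute; in particular they do not depend on $n$. The first is a construction.

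\begin{Thm}\label{lower}
For some $n$, the group $\zn$ contains at least
$$\exp\exp\Bigl(\frac{L_1}{L_2}\bigl(L_3-L_4-O(1)\bigr)\Bigr)$$
pairwise non-congruent symmetric $k$-subsets, any two of which are connected by a rational spectral unit of order 2. In particular $H(k)$ is at least this large.
\end{Thm}

Thus the base 2 in (\ref{lss}) can be replaced by a constant multiple of $L_2/L_3$, which tends to infinity.

The second theorem is a counterpart of Amiot's description. If we only consider the action of the units on integer vectors of weight at most $k$, then the divisors of $n$ can be replaced by a set of $k^{o(1)}$ frequencies, however large $n$ is.

\begin{Thm}\label{determine}
For every $n$ and every $a\in\Z^n$ of weight at most $k$, there is a set $T$ of integers with
$$|T|\le\exp\Bigl(\frac{L_1}{L_2}\bigl(L_3-L_4+O(1)\bigr)\Bigr)$$
and with the following property. If $b,b'\in\Z^n$ have weight at most $k$, are torsion-homometric to $a$, and satisfy $\F_b=\F_{b'}$ on $T$, then $b=b'$.
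\end{Thm}

Together they give our main result, in which the upper and lower bounds agree in their first two terms.

\begin{Thm}\label{count}
Each of $\log\log\Htor(k)$, $\log\log\Hsym(k)$ and $\log\log\Hsum(k)$ is equal to
$$\frac{\log k}{\log\log k}\,\bigl(\log\log\log k-\log\log\log\log k+O(1)\bigr).$$
\end{Thm}

The last theorem allows units of infinite order. A standard way to build many homometric sets is to make independent binary choices, for instance whether to reverse each factor of a convolution product \cite{RS}. Say that spectral units $u_1,\dots,u_m$ are {\em independent switches} for a set $A$ if $u_I\star A$ is a set for every $I\subset\{1,\dots,m\}$, where $u_I$ is the convolution product of the $u_i$ with $i\in I$.

\begin{Thm}\label{switch}
Let $u_1,\dots,u_m$ be independent switches, of finite or infinite order, for a $k$-subset $A$ of $\zn$. Then the sets $u_I\star A$ fall into at most
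$\exp\bigl(k^{(12+o(1))L_3/L_2}\bigr)$
congruence classes.
\end{Thm}

The sets of Thm.~\ref{lower} are obtained by independent switches, so this is sharp apart from the constant 12. We do not prove a corresponding upper bound for $H(k)$ itself. We conjecture that the estimate of Thm.~\ref{count} holds for it too.

The idea behind Thm.~\ref{determine} is that relation (\ref{amiot}) remains true when $x$ is an odd prime dividing $n$, unless that prime comes close to dividing $\F_a(xt)$. This follows from the Frobenius congruence, used much as in the multiplier theorem for difference sets \cite{Hall} and the dilation theorem for tilings \cite{Tijdeman}. A nonzero sum of $k$ roots of unity admits only a few such exceptional primes. An isoperimetric inequality then shows that each relevant eigenvalue is tied to a large proportion of the others, so a small random sample of them is enough.

\section{Examples}

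\begin{example}\label{half}
The set $A$ of Example~\ref{penta} is the union of the triangle $\{0,4,8\}$ and the pair $\{5,7\}$. We get $B$ by giving the pair a half-turn, which has no effect at even frequencies. At odd frequencies $t$, the transform of the triangle vanishes unless $3\mid t$, and that of the pair vanishes when $3\mid t$. So $\xi_t=-1$ for $t=1,5,7,11$, and $\xi_t=1$ otherwise.

Here $\xi_3\ne\xi_1^3$. This failure of (\ref{amiot}) for $x=3$ is possible because $\F_A(3)=3$ is divisible by 3.
\end{example}

\begin{example}
Compare the classical pair $A=\{0,1,4,6\}$, $B=\{0,1,3,7\}$ in $\Z_{12}$. With $\zeta=\zeta_{12}$, the unit sending $A$ to $B$ has
$$\xi_0=1,\quad\xi_1=\zeta^{-1},\quad\xi_2=\zeta^2,\quad\xi_3=\zeta^{-3},\quad\xi_4=1,\quad\xi_6=-1.$$
Every $|\F_A(t)|^2$ is a power of 2, hence coprime with 3. As Lemma~\ref{frob} below requires, $\xi_{3t}=\xi_t^3$ for all $t$, although 3 divides $n$.
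\end{example}

\begin{example}
More primes allow more blocks. In $\Z_{60}$ take
$$\{0,20,40\},\qquad\{\pm1,\pm11,\pm13,\pm23,\pm25\},\qquad\{\pm2,\pm8\}.$$
At odd $t$, their transforms can be nonzero only when, respectively, $3\mid t$, $\gcd(t,15)=5$, and $\gcd(t,15)=1$. The blocks remain disjoint when any of them are translated by 30. So we get eight homometric symmetric sets with 17 points, forming four congruence classes. The proof of Thm.~\ref{lower} follows this pattern.
\end{example}

\begin{example}
The upper bounds depend on the group being cyclic. In the manner of McFarland \cite{McFarland}, let $\ell_0,\dots,\ell_p$ be the lines through the origin of $\Z_p^2$, with $p$ prime, and choose $v_j\notin\ell_j$. In $\Z_p^2\times\Z_2\times\Z_{p+1}$ consider the blocks
$$\bigl(\ell_j\times\{0\}\times\{j\}\bigr)\cup\bigl((\ell_j+v_j)\times\{1\}\times\{j\}\bigr).$$
At a character which is nontrivial on $\Z_2$, at most one block has a nonzero transform. Translating the blocks independently by $(0,1,0)$ gives $2^{p+1}$ sets with $k=2p(p+1)$ points, whose Fourier coefficients agree up to sign. So there are $\exp(c\sqrt k)$ non-congruent ones, for some $c>0$.
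\end{example}

\section{Proofs}

\subsection{Proof of Thm.~\ref{lower}}

We view $\zn$ as the subgroup $\frac1n\Z/\Z$ of $\R/\Z$, so that $\F_X(t)=\sum_{x\in X}e^{2i\pi tx}$. Put
$$r=\Bigl\lfloor\frac{L_1}{L_3}\Bigr\rfloor,\qquad
w=\Bigl\lfloor\frac{L_1-2r}{L_2+L_3}\Bigr\rfloor,\qquad m=\binom rw.$$
Let $S_1,\dots,S_m$ be the $w$-element subsets of $\{1,\dots,r\}$. Let $3=p_0<p_1<\dots<p_r$ be the first $r+1$ odd primes, let $q>\max(p_r,2k)$ be a prime, and take $n=4qp_0\cdots p_r$.

We use the regular polygons and the pairs
$$C_p=\Bigl\{0,\frac1p,\dots,\frac{p-1}p\Bigr\},\qquad
D_p=\Bigl\{\pm\Bigl(\frac14+\frac1p\Bigr)\Bigr\},\qquad
E_h=\Bigl\{\pm\frac hq\Bigr\},$$
all symmetric about 0. For $1\le h\le m$, the $h^{th}$ block is the sumset
$$B_h=E_h+\sum_{j\in S_h}C_{p_j}+\sum_{0\le j\le r,\ j\notin S_h}D_{p_j}.$$
In the decomposition of $\zn$ given by the Chinese remainder theorem, the components of orders $q,p_0,\dots,p_r$ of a point of $B_h$ determine all its summands. So the sum is direct, $\F_{B_h}$ is the product of the transforms of the summands, and $B_h$ is disjoint from $B_h+\frac12$.

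By Chebyshev's estimate, $p_r=O(r\log r)$, so $p_r\le L_1L_2$ for large $k$. Since $m\le2^r$, the total size of the blocks is
$$k_0=\sum_h|B_h|\le2^r\,2^{r+2}p_r^w\le4^{r+1}e^{L_1-2r}=o(k).$$
Write $k-k_0=4s+s'$ with $s\ge0$ and $s'\in\{0,2,3,5\}$. To reach exactly $k$ points we add a set $R$. It consists of the sets $E_h+\{0,\frac12\}$ for $m<h\le m+s$, together with $\emptyset$, $\{\pm\frac14\}$, $C_3$ or $\{\pm\frac14\}\cup C_3$ according to $s'$. For $\varepsilon\in\{0,1\}^m$ put
$$A_\varepsilon=R\cup\bigcup_{h=1}^m\Bigl(B_h+\frac{\varepsilon_h}2\Bigr).$$
As $m+s\le k<q/2$, the components of order $q$ show that this union is disjoint. So the $A_\varepsilon$ are $2^m$ distinct symmetric sets with $k$ points, and
$$\F_{A_\varepsilon}(t)=\F_R(t)+\sum_{h=1}^m(-1)^{\varepsilon_ht}\F_{B_h}(t).$$

Let $T_h$ be the set of odd $t$ such that $\{j\in\{0,\dots,r\}:p_j\mid t\}=S_h$. These sets are pairwise disjoint. For odd $t$,
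$$\F_{C_p}(t)=0\ \text{ if }p\nmid t,\qquad
\F_{D_p}(t)=2\cos\Bigl(\frac{\pi t}2+\frac{2\pi t}p\Bigr)=0\ \text{ if }p\mid t.$$
Hence $\F_{B_h}$ vanishes at every odd $t\notin T_h$. Also $\F_R$ vanishes at every $t$ coprime with 6, and so on every $T_h$. It follows that
$$\F_{A_\varepsilon}(t)=
\begin{cases}(-1)^{\varepsilon_h}\F_{A_0}(t)&\text{if }t\in T_h,\\
\F_{A_0}(t)&\text{if $t$ lies in no }T_h.\end{cases}$$
Let $u_h$ be the spectral unit with eigenvalue $-1$ on $T_h$ and $1$ elsewhere. It is rational, because its eigenvalues are rational and depend only on $\gcd(t,n)$. The $u_h$ have order 2 and are independent switches for $A_0$, producing the sets $A_\varepsilon$.

Congruent symmetric sets are translates of each other. A translation is determined by the image of one point, and all our sets lie in $A_0\cup(A_0+\frac12)$. So each congruence class contains at most $2k$ of them, and there are at least $2^m/(2k)$ classes. Finally,
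$$w=\frac{L_1}{L_2}\Bigl(1+O\Bigl(\frac1{L_3}\Bigr)\Bigr),\qquad
\log m\ge w\log\frac rw=\frac{L_1}{L_2}\bigl(L_3-L_4+O(1)\bigr).$$
This proves the theorem.

\subsection{Proof of Thm.~\ref{determine}}

\subsubsection{The exceptional primes}

Divisibility is understood in the ring of all algebraic integers.

\begin{Def}
Let $\alpha$ be an algebraic integer and $p$ an odd prime. We say that $p$ {\em almost divides} $\alpha$ if $p$ divides $(1-\zeta_p)\alpha$, and that $p$ {\em weakly divides} $\alpha$ if $p$ divides some power of $\alpha$.
\end{Def}

The second condition says that, in any number field containing $\alpha$, every prime ideal above $p$ contains $\alpha$. It is implied by the first, since $(1-\zeta_p)^{p-1}$ is $p$ times a unit.

\begin{Lemma}\label{frob}
Let $a\in\Z^n$ and $t\in\Z$, let $p$ be an odd prime, and let $x=p^e$ with $e\ge1$.
\begin{enumerate}
\item If $p$ almost divides $\F_a(xt)$, then $p$ weakly divides $\F_a(t)$.
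\item Otherwise $\F_a(t)$ and $\F_a(xt)$ are nonzero, and $\xi_{xt}=\xi_t^{\,x}$ for every spectral unit $u$ with finite order such that $u\star a\in\Z^n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Every integer vector $c$ satisfies $\F_c(xt)\equiv\F_c(t)^x\pmod p$. With $c=a$ this gives the first assertion, and the non-vanishing in the second. With $c=u\star a$ it gives
$$\xi_{xt}\F_a(xt)\equiv\xi_t^{\,x}\F_a(t)^x\equiv\xi_t^{\,x}\F_a(xt)\pmod p.$$
So $p$ divides $(1-\eta)\F_a(xt)$, where $\eta=\xi_{xt}/\xi_t^{\,x}$ is a root of unity. Suppose $\eta\ne1$. If its order is a power of $p$, then $1-\eta$ divides $1-\zeta_p$. If not, $1-\eta$ is coprime with $p$. In both cases $p$ almost divides $\F_a(xt)$, contrary to the assumption.
\end{proof}

The next lemma limits both kinds of divisibility at once. Its proof removes one prime at a time from the conductor, a method familiar from the work of Cassels \cite{Cassels}.

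\begin{Lemma}\label{few}
Let $\alpha\ne0$ be a sum of at most $k$ roots of unity. Let $P,Q$ be disjoint finite sets of primes $\ge5$, such that those in $P$ almost divide $\alpha$ and those in $Q$ weakly divide $\alpha$. Then
$$|P|!\;2^{|Q|}\le2^{|Q|}\prod_{p\in P}\frac p2\le k.$$
\end{Lemma}

\begin{proof}
The first inequality holds because the $j^{th}$ smallest element of $P$ exceeds $2j$.

For $\beta\in\Q(\zeta_N)$, let $\|\beta\|_N$ be the infimum of $\sum|c_j|$ over all representations $\beta=\sum c_j\zeta_N^j$ with rational $c_j$. This satisfies the triangle inequality, and $\|c\beta\|_N=|c|\,\|\beta\|_N$ for $c\in\Q$. It bounds the modulus of every conjugate of $\beta$, so it is at least 1 when $\beta$ is a nonzero algebraic integer. We claim:
\begin{quote}
$(\ast)$\quad If $0\ne\beta\in\Z[\zeta_N]$ is weakly divisible by $s$ distinct prime factors of $N$, all $\ge5$, then $\|\beta\|_N\ge2^s$.
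\end{quote}
This implies the lemma. Indeed $\beta=\alpha\prod_{p\in P}(1-\zeta_p)/p$ is a nonzero algebraic integer, it is weakly divisible by the primes of $Q$, and $\|\beta\|_N\le k\prod_{p\in P}(2/p)$ when $N$ is sufficiently divisible.

We prove $(\ast)$ by induction on $s$, the case $s=0$ being settled. Let $p$ be one of the $s$ primes. Write $N=p^eM$ with $p\nmid M$, and put $\omega=\zeta_{p^e}$. Any representation of $\beta$ with $\sum|c_j|=c$ can be grouped as
$$\beta=\sum_{j\bmod p^e}\beta_j\omega^j,\qquad\beta_j\in\Q(\zeta_M),\qquad\sum_j\|\beta_j\|_M\le c.$$
We must show that $c\ge2^s$.

Split the exponents into classes modulo $p^{e-1}$. Each class has $p$ elements, and the $\omega^j$ in a class sum to zero. If one exponent is omitted from each class, the remaining $\omega^j$ form a basis of $\Z[\zeta_N]$ over $\Z[\zeta_M]$. So for $j\ne j'$ in the same class, $\delta=\beta_j-\beta_{j'}$ is a coordinate of $\beta$ in such a basis, and $\delta\in\Z[\zeta_M]$.

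Let $\ell$ be another of the $s$ primes, and $\mathfrak r$ the product of the prime ideals of $\Z[\zeta_M]$ above $\ell$. These are unramified in $\Q(\zeta_N)$, so $\mathfrak r\Z[\zeta_N]$ is the product of the prime ideals of $\Z[\zeta_N]$ above $\ell$. It therefore contains $\beta$, and the coordinates of $\beta$ lie in $\mathfrak r$. Thus $\ell$ weakly divides $\delta$. By induction,
$$\|\beta_j\|_M+\|\beta_{j'}\|_M\ge\|\delta\|_M\ge2^{s-1}\qquad\text{if }\delta\ne0.$$

Call $\{j,j'\}$ an unequal pair if $j,j'$ are in the same class and $\beta_j\ne\beta_{j'}$. There is at least one, since $\beta\ne0$. If there are two disjoint unequal pairs, then $c\ge2^s$ and we are done.

Otherwise, fix an unequal pair $\{j,j'\}$. The coefficients are constant on every other class, and the remaining $p-2\ge3$ coefficients in the class of $j$ have a common value. One of $\beta_j,\beta_{j'}$, say $\beta_{j'}$, must have this value too, or we would find two disjoint unequal pairs. Hence $\beta=\delta\omega^j$ with $\delta=\beta_j-\beta_{j'}$. Now $p$ weakly divides $\delta$ and is unramified in $\Q(\zeta_M)$, so $\delta/p\in\Z[\zeta_M]$. The other $s-1$ primes still weakly divide $\delta/p$. By induction $c\ge p\,\|\delta/p\|_M\ge p\,2^{s-1}\ge2^s$.
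\end{proof}

\subsubsection{An isoperimetric inequality}

Let $\Pi$ be a finite set and $0<\theta<1$. Let $\mu$ be the law of the random subset of $\Pi$ that contains each element independently with probability $\theta$. The following is a weighted form of the fact that a nonempty subgraph of a cube with minimum degree $d$ has at least $2^d$ vertices \cite{Simon}.

\begin{Lemma}\label{iso}
Let $\mathcal C$ be a nonempty family of subsets of $\Pi$. For $X\in\mathcal C$ put
\begin{align*}
d^-(X)&=\#\{p\in X:\ X\setminus\{p\}\notin\mathcal C\},\\
d^+(X)&=\#\{p\in\Pi\setminus X:\ X\cup\{p\}\notin\mathcal C\}.
\end{align*}
Then $\mu(\mathcal C)\ge\min_{X\in\mathcal C}\theta^{d^-(X)}(1-\theta)^{d^+(X)}$.
\end{Lemma}

\begin{proof}
Call the minimum $\lambda$ and use induction on $|\Pi|$, the empty case being trivial. Fix $p\in\Pi$. Let $\mathcal C_0$ consist of the members not containing $p$, and $\mathcal C_1$ of the other members with $p$ removed. If $\mu'$ is the corresponding law on $\Pi\setminus\{p\}$, then
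$$\mu(\mathcal C)=(1-\theta)\mu'(\mathcal C_0)+\theta\mu'(\mathcal C_1).$$
On passing from $\mathcal C$ to $\mathcal C_0$ or $\mathcal C_1$, the product attached to a member loses the factor contributed by $p$, if there is one. So when both families are nonempty, each has measure at least $\lambda$. When $\mathcal C_0$ is empty, every product loses a factor $\theta$, so $\mu'(\mathcal C_1)\ge\lambda/\theta$. Likewise $\mu'(\mathcal C_0)\ge\lambda/(1-\theta)$ when $\mathcal C_1$ is empty.
\end{proof}

\subsubsection{A random frequency}

From now on $\Pi$ is the set of primes $\le2k$, and
$$\theta=\frac{L_3}{4L_2}\le\frac12.$$
Choose independent exponents $e_p\ge1$ for $p\in\Pi$, each taking the value $e$ with probability $1/(e(e+1))$. For $X\subset\Pi$ put $t_X=\prod_{p\in X}p^{e_p}$. Let $\tau=t_X$, where $X$ is drawn from $\mu$ independently of the exponents. The law of the positive integer $\tau$ depends on $k$ only.

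Fix $a\in\Z^n$ of weight at most $k$, and a prime $\ell$. An {\em $\ell$-link} is a pair of positive integers $\{t,p^et\}$, where $p\in\Pi\setminus\{2,3,\ell\}$, $e\ge1$, and $p$ does not almost divide $\F_a(p^et)$. Two positive integers are {\em $\ell$-connected} if they are equal or are joined by a chain of $\ell$-links. By Lemma~\ref{frob}, $\F_a$ is nonzero at both ends of a link.

\begin{Lemma}\label{large}
There is an absolute constant $C$ such that, for large $k$, the following holds. If $1\le t_0\le2k$ and $\F_a(t_0)\ne0$, then $\tau$ is $\ell$-connected to $t_0$ with probability at least
$$\rho(k)=\exp\Bigl(-\frac{L_1}{L_2}(L_3-L_4+C)\Bigr).$$
In particular, if $a\ne0$ then $\F_a(\tau)\ne0$ with probability at least $\rho(k)$.
\end{Lemma}

\begin{proof}
Write $t_0=\prod p^{v_p}$, and let $d(t_0)$ be its number of divisors. The event that $e_p=v_p$ for all $p\mid t_0$ has probability
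$$\prod_{p\mid t_0}\frac1{v_p(v_p+1)}\ge d(t_0)^{-2}\ge\exp\bigl(-O(L_1/L_2)\bigr),$$
by the divisor bound \cite[Thm.~317]{HW}. Fix any choice of all the exponents within this event. Let $\mathcal C$ be the family of those $X\subset\Pi$ for which $t_X$ is $\ell$-connected to $t_0$. It contains the set of prime factors of $t_0$, so it is nonempty. We need a lower bound for $\mu(\mathcal C)$.

Take $X\in\mathcal C$. Then $\alpha=\F_a(t_X)$ is nonzero and is a sum of at most $k$ roots of unity. Consider the primes $p\notin\{2,3,\ell\}$ counted in Lemma~\ref{iso}.
\begin{itemize}
\item If $p$ is counted by $d^-(X)$, then $\{t_X/p^{e_p},t_X\}$ is not a link, so $p$ almost divides $\alpha$.
\item If $p$ is counted by $d^+(X)$, then $\{t_X,p^{e_p}t_X\}$ is not a link, so $p$ almost divides $\F_a(p^{e_p}t_X)$. By Lemma~\ref{frob}, $p$ weakly divides $\alpha$.
\end{itemize}
Let there be $w$ primes of the first kind and $s$ of the second. Lemma~\ref{few} gives $w!\,2^s\le k$. The primes $2,3,\ell$ together contribute a factor at least $\theta^3$ to the product in Lemma~\ref{iso}. Since $-\log(1-\theta)\le2\theta\log2$, we obtain
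$$-\log\bigl(\theta^{d^-(X)}(1-\theta)^{d^+(X)}\bigr)\le3\log\frac1\theta+g(w),$$
where
$$g(w)=w\log\frac1\theta+2\theta\,(L_1-\log w!).$$

Let $W$ be the least integer with $W!>k$, so that $w<W$. Stirling's formula gives $W=(L_1/L_2)(1+O(L_3/L_2))$, and in particular $\log W\le L_2$. For $1\le j\le W$ and large $k$,
$$g(j)-g(j-1)=\log\frac1\theta-2\theta\log j\ge(L_3-L_4+\log4)-\frac{L_3}2>0.$$
Therefore
$$g(w)\le g(W)\le W\log\frac1\theta=\frac{L_1}{L_2}\bigl(L_3-L_4+O(1)\bigr).$$
This is uniform in $X$ and in the exponents, so Lemma~\ref{iso} gives the first assertion.

For the second, a nonzero vector with at most $j$ nonzero entries cannot have zero Fourier coefficients at all of $1,\dots,j$, by the Vandermonde determinant. So a suitable $t_0$ exists, and $\F_a$ is nonzero at every integer connected to it.
\end{proof}

\subsubsection{End of the proof}

Let $T$ consist of $\lceil\rho(k)^{-1}\log(8k^2)\rceil$ independent copies of $\tau$. There are at most $4k^2$ pairs $(t_0,\ell)$ with $1\le t_0\le2k$, $\F_a(t_0)\ne0$ and $\ell\in\Pi$. For each pair, the probability that no element of $T$ is $\ell$-connected to $t_0$ is at most $1/(8k^2)$. Hence some choice of $T$ works for all these pairs, and it has the required size. It also works for every prime $\ell\notin\Pi$, since $\ell$-links are then the same as 2-links.

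Let $b=u\star a$ and $b'=u'\star a$ be as in the theorem, where $u,u'$ have finite order and eigenvalues $\xi_t,\xi'_t$. Each $\eta_t=\xi_t/\xi'_t$ is a root of unity. Across an $\ell$-link, Lemma~\ref{frob} gives $\eta_{p^et}=\eta_t^{p^e}$. As $p\ne\ell$, the prime $\ell$ divides the order of $\eta_t$ iff it divides the order of $\eta_{p^et}$.

Take $1\le t_0\le2k$ with $\F_a(t_0)\ne0$, and any prime $\ell$. Some $t\in T$ is $\ell$-connected to $t_0$. There $\F_a(t)\ne0$ and $\F_b(t)=\F_{b'}(t)$, so $\eta_t=1$. Thus $\ell$ does not divide the order of $\eta_{t_0}$. Since $\ell$ was arbitrary, $\eta_{t_0}=1$.

So $\F_b(t_0)=\F_{b'}(t_0)$, and this is also true when $\F_a(t_0)=0$. The vector $b-b'$ has at most $2k$ nonzero entries, and its Fourier coefficients vanish at $1,\dots,2k$. By the Vandermonde determinant again, $b=b'$. This proves Thm.~\ref{determine}.

\subsection{Proof of Thm.~\ref{count}}

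The three lower bounds follow from Thm.~\ref{lower}, because sets connected by a unit of order 2 have the same $A\star A$. It remains to bound $\Htor(k)$ from above. For this we must limit, independently of $n$, the number of values of each Fourier coefficient.

We use Mann's theorem \cite{Mann}: if $c_1z_1+\dots+c_mz_m=0$, where the $c_j$ are nonzero rationals, the $z_j$ are roots of unity, and no proper nonempty subsum vanishes, then the order of every ratio $z_j/z_{j'}$ divides the product of the primes $\le m$.

\begin{Lemma}\label{roots}
A $\Q$-subspace of $\C$ of dimension $d$ contains at most $d(d+1)$ roots of unity.
\end{Lemma}

\begin{proof}
Let $\Xi$ be a finite set of roots of unity in the subspace, and let $N$ be the product of the primes $\le d+1$. Then
$$\frac{\varphi(N)}N\ge\prod_{j=2}^{d+1}\Bigl(1-\frac1j\Bigr)=\frac1{d+1}.$$
Consider a coset of the group of $N^{th}$ roots of unity. For each $z$ in the coset, the set $\{z\zeta_N^j:0\le j<\varphi(N)\}$ is linearly independent over $\Q$. By averaging over $z$, one of these sets contains at least a fraction $\varphi(N)/N$ of the elements of $\Xi$ in the coset. Select those elements, and do this for every coset.

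The selected elements are linearly independent. Otherwise a minimal dependent subset would have at most $d+1$ elements, and by Mann's theorem it would lie in one coset, which is impossible. Hence $|\Xi|/(d+1)\le d$.
\end{proof}

Consider pairwise non-congruent $k$-subsets of $\zn$, all torsion-homometric to a set $A$. Translations are spectral units with finite order, so we may assume that each of these sets $B$ contains 0. Then $B\subset B-B=A-A$, a fixed set with at most $k^2-k+1$ elements.

Fix $t$. If $\F_A(t)=0$ then $\F_B(t)=0$ for every $B$. Otherwise $\F_B(t)/\F_A(t)$ is a root of unity in the $\Q$-span of the numbers $\zeta_n^{jt}/\F_A(t)$ with $j\in A-A$. By Lemma~\ref{roots}, $\F_B(t)$ takes at most $k^4$ values. With $T$ given by Thm.~\ref{determine} for $A$, there are therefore at most $k^{4|T|}$ sets $B$. Taking logarithms twice gives
$$\log\log\Htor(k)\le\frac{L_1}{L_2}\bigl(L_3-L_4+O(1)\bigr),$$
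which proves the theorem.

\subsection{Proof of Thm.~\ref{switch}}

Let $\xi_{j,t}$ be the eigenvalues of $u_j$, and put $A_j=u_j\star A$ and
$$Z_j=\{t:\ \F_A(t)\ne0\text{ and $\xi_{j,t}$ is not a root of unity}\}.$$
We show that the $Z_j$ overlap little, and that each nonempty one is large.

Write $h$ for the absolute logarithmic Weil height. It is invariant under conjugation and under multiplication by roots of unity. It satisfies $h(\xi^e)=e\,h(\xi)$ for $e\ge1$, and among nonzero algebraic numbers it vanishes only at roots of unity. We use the theorem of Amoroso and Dvornicich \cite{AD}: a nonzero element of an abelian extension of $\Q$ which is not a root of unity has height at least $(\log5)/12$.

\begin{Lemma}\label{overlap}
Each integer $t$ belongs to $Z_j$ for at most $8\log k$ indices $j$.
\end{Lemma}

\begin{proof}
We may assume that $\alpha=\F_A(t)\ne0$. The number $\xi_{j,t}=\F_{A_j}(t)/\alpha$ lies in $\Q(\zeta_n)$, and all its conjugates have modulus 1. Hence
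$$h(\xi_{j,t})=\frac1{\varphi(n)}\sum_{\mathfrak p}\max\bigl(0,-v_{\mathfrak p}(\xi_{j,t})\bigr)\log\mathrm N\mathfrak p,$$
where $\mathfrak p$ runs over the nonzero prime ideals of $\Z[\zeta_n]$ and $\mathrm N$ is the norm. Given $\mathfrak p$, let $I=\{j:v_{\mathfrak p}(\xi_{j,t})<0\}$. Since $\F_{u_I\star A}(t)=\alpha\prod_{j\in I}\xi_{j,t}$ is an algebraic integer,
$$\sum_j\max\bigl(0,-v_{\mathfrak p}(\xi_{j,t})\bigr)\le v_{\mathfrak p}(\alpha).$$
Summing over $\mathfrak p$ gives $\sum_jh(\xi_{j,t})\le\varphi(n)^{-1}\log|\mathrm N\alpha|\le\log k$. The lemma follows, as $12/\log5<8$.
\end{proof}

\begin{Lemma}\label{support}
For each $j$ there is $c_j\in\Z^n$ of weight at most $2k^{12}$ such that $Z_j=\{t:\F_{c_j}(t)\ne0\}$.
\end{Lemma}

\begin{proof}
Write $2n=2^eM$ with $M$ odd. Choose $x,y$ coprime with $2n$ such that $x\equiv2\pmod M$ and $y\equiv3\pmod{2^e}$. Then $2n$ divides $(x-2)(y-3)$. For a $k$-subset $B$, define a vector $\widetilde B$ by
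$$\F_{\widetilde B}(t)=\F_B(xyt)\,\F_B(-xt)^3\,\F_B(-yt)^2\,\F_B(t)^6.$$
It is a convolution product of twelve dilates of $B$, so it is an integer vector of weight $k^{12}$. Put $c_j=\widetilde{A_j}-\widetilde A$.

If $\F_A(t)=0$ then $\F_{c_j}(t)=0$. Otherwise $\F_{\widetilde A}(t)$ is a product of conjugates of $\F_A(t)$ and is nonzero. Put $\xi=\xi_{j,t}$ and $\eta=\Phi_y(\xi)/\xi^3$. Since $\Phi_{-1}(\xi)=\xi^{-1}$,
$$\frac{\F_{\widetilde{A_j}}(t)}{\F_{\widetilde A}(t)}
=\frac{\Phi_{xy}(\xi)\,\xi^6}{\Phi_x(\xi)^3\,\Phi_y(\xi)^2}
=\frac{\Phi_x(\eta)}{\eta^2}.$$
If $\xi$ is a root of unity, it is a power of $\zeta_n$ up to sign, and this ratio is $\xi^{(x-2)(y-3)}=1$. Conversely, if the ratio is 1 then $h(\eta)=2h(\eta)$, so $\eta$ is a root of unity. Then $h(\xi)=3h(\xi)$, so $\xi$ is a root of unity.
\end{proof}

Let $J$ be the set of $j$ with $Z_j\ne\emptyset$, and let $\tau$ be the random frequency of Lemma~\ref{large} with $2k^{12}$ in place of $k$. By Lemmas~\ref{large} and~\ref{support}, for each $j\in J$ we have $\tau\in Z_j$ with probability at least $\rho(2k^{12})$. Summing over $j$ and using Lemma~\ref{overlap},
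$$|J|\le\frac{8\log k}{\rho(2k^{12})}=k^{(12+o(1))L_3/L_2}.$$

If $I\cap J=I'\cap J$, then $u_I\star A$ and $u_{I'}\star A$ satisfy condition 3 of Prop.~\ref{equiv}, so they are torsion-homometric. Hence the sets $u_I\star A$ fall into at most $2^{|J|}\Htor(k)$ congruence classes. With Thm.~\ref{count}, this proves Thm.~\ref{switch}.

\end{document}
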